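# Learning to Filter Stochastic Actions under Finite-State Exploration: A Spectral Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that learns to track a partially observable domain whose actions have unknown stochastic effects, and we determine which effects allow this. The learner sees episodes whose actions are chosen by a finite-state controller that has a visible state and ignores the sensors. The hidden state has $n$ independent components, each with a fixed number of values. The learned filter predicts the readings in such episodes almost as well as the Bayes filter of the true model. For stochastic STRIPS effects on Boolean fluents, we need no assumption on the effect probabilities, on each fluent's sensor, or on the time between readings. For general effects, including conditional ones, we prove a dichotomy when readings may be rare but are informative about the whole component. Take any class of transition matrices that contains the identity and is closed under mixing and composition. If all its eigenvalues are real and nonnegative, learning takes polynomial time. Otherwise it is as hard as learning sparse parities with noise. The main tool is an inequality that bounds the distance between two predicted futures by their marginals on a constant number of time steps.

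## 1 Introduction

A robot walks through a building and presses switches that sometimes work. It sees a given lamp only from one room, and by the time it gets there it has pressed many switches. To predict what it will see, it must divide the credit for each reading among a long sequence of unreliable actions, none of whose outcomes it observed.

Amir [1] posed this problem of *simultaneous learning and filtering* (SLAF). He solved it for deterministic, always-executable STRIPS actions, with a representation that is polynomial when every fluent is observed at bounded intervals. His motivation was the lack of guarantees for the Baum–Welch algorithm and for reinforcement learning in partially observable domains, and he named stochastic domains as a setting that the results should serve. The later development of SLAF [2] remains deterministic. The stochastic case has a real obstacle: one hidden bit that some actions toggle already encodes parity with noise [11].

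In this paper we show that this obstacle, in a spectral form, is the only one when actions come from a visible finite-state controller, components have fixed size, and the readings that occur are informative. A random walk on a map is such a controller. For an effect class with nonnegative spectrum, we learn a filter in time polynomial in the number of components, actions, locations and steps. For every other effect class we give a reduction from sparse noisy parity.

For a large subclass we also remove the condition on readings. This subclass contains stochastic STRIPS effects on single fluents, and left-to-right hidden Markov models (HMMs) with restarts. Here the sensors may be unknown, arbitrarily weak, or silent for arbitrarily long periods. No mixing time, singular value or visiting probability enters the bound.

The proof has two parts. First, if two belief states predict different futures, they already differ noticeably on some $q$ time steps, where $q$ is the number of values of a component. Second, a learner that can compare belief states can merge histories into polynomially many groups, and the errors of merging add up over time without being amplified. We also show that neither the restriction on the controller nor, for general effects, the restriction on readings can simply be dropped.

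Previous work on stochastic action models either observes the state fully [9] or is evaluated experimentally [12]. Efficient HMM learners assume well-conditioned transitions and emissions [8, 16], or use conditional samples in place of passive data [10, 14]. Results for POMDPs assume that the next observation, or a short window of observations, reveals the state [7, 15]. A reliable add effect has a singular transition matrix, and a long silent period reveals nothing, so these conditions fail in our domains.

The closest results without such conditions concern two-state models without actions [5], and hidden values that never change. The latter include mixtures of product distributions [6] and reward-mixing MDPs [13]. Kwon et al. [13] bound the distance between trajectory laws by low-order moments, and they also handle exploration, which we do not. Our inequality is in that spirit, but it allows the hidden value to change under the actions. State merging is due to earlier work on probabilistic automata [18], where distinguishability of states is an assumption. Covering numbers of belief states were used for POMDP learning in [20]. We prove the distinguishability that merging needs.

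## 2 Filtering Stochastic Actions

Distributions are row vectors, $\mathbf 1$ is the all-ones column, and $\|\cdot\|$ is the $\ell_1$ norm.

**Definition 1 (Domain)** *A domain has finite sets of locations $U$, actions $\mathcal A$ and readings $Y$, and $n$ hidden components, each with $q$ values. An episode starts at a fixed location $u_0$, with independent hidden values, and has $H$ steps. At step $j$:*

1. *A controller draws a* move *$x_j=(u_{j-1},a_j,u_j)$. Given the whole past, its probability $\rho(x_j)$ depends only on $j$ and $x_j$.*
2. *Each component changes according to a $q\times q$ stochastic matrix $T_{x_j}$.*
3. *Each component emits a reading according to a $q\times|Y|$ stochastic matrix $O_{x_j}$, its* sensor.

*The matrices may depend on the component and on $j$. Given the moves, the components are independent. A sensor is either* silent, *always emitting $\bot$, or it* reads, *never emitting $\bot$.*

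Actions are always executable. The learner knows $U,\mathcal A,Y,H,n,q$ and sees the moves and readings of independent episodes. It does not know the controller, the initial distributions, the transition matrices or the sensors. Readings that go missing at random can be modeled by a symbol other than $\bot$.

**Definition 2 (Learning a Filter)** *Let $y_j$ be the vector of all readings at step $j$. A filter gives an efficiently computable prediction $\hat P(y_j\mid x_{\le j},y_{<j})$. Its* error *is*
$$\sum_{j=1}^H \mathbb E\,\big\|P(y_j\mid x_{\le j},y_{<j})-\hat P(y_j\mid x_{\le j},y_{<j})\big\|,$$
*where $P$ is the true law and the expectation is over a fresh episode.*

We ask for predictions because the matrices themselves need not be identifiable.

**Example 3** *The locations are rooms, the controller is a random walk, and each lamp is a component with $q=2$. A move turns a lamp on with probability $p$, turns it off with probability $p'$, and otherwise leaves it alone. We call this a* stochastic STRIPS effect. *Its matrix is $\lambda I+(1-\lambda)\mathbf 1\pi$, with $\lambda=1-p-p'$ and $\pi$ a distribution. The lamp's sensor is silent outside its room.*

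**Definition 4** *An* effect class *is a set of $q\times q$ stochastic matrices that contains $I$ and is closed under products and convex combinations. It has* nonnegative spectrum *if all eigenvalues of all its members are real and nonnegative. A reading sensor $O$ is* $\kappa$-informative, *for $\kappa\ge1$, if $\|\delta\|\le\kappa\|\delta O\|$ whenever $\delta\mathbf 1=0$.*

The closure conditions say that we may do nothing, perform effects in sequence, or choose among effects at random. An exact sensor is 1-informative.

**Theorem 5 (Learning and Filtering)** *Suppose that each component satisfies one of the following conditions.*

*(a) Its transition matrices lie in one effect class with nonnegative spectrum, and each of its sensors is silent or $\kappa$-informative.*

*(b) For some fixed order of its values, every transition matrix has the form $T_x=\lambda_xA_x+(1-\lambda_x)\mathbf 1\pi_x$, where $\lambda_x\in[0,1]$, $\pi_x$ is a distribution, and $A_x$ is stochastic and upper triangular. Its sensors are arbitrary.*

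*There is an algorithm that, given $\kappa,\epsilon,\zeta$, returns a filter of error at most $\epsilon$ with probability at least $1-\zeta$. Its time and number of episodes are*
$$\big(n\,|U|\,|\mathcal A|\,|Y|\,H\kappa/\epsilon\big)^{O(q^2)}\,\mathrm{polylog}(1/\zeta).$$
*If all components satisfy (b), we may take $\kappa=1$.*

The lower bounds use the *sparse parity assumption*. A sample is a pair $(x,z)$, where $x$ is uniform in $\{\pm1\}^\ell$ and $z$ is $\chi_S(x)=\prod_{j\in S}x_j$, flipped with probability $1/4$. The set $S$ is unknown and has size $k$. The assumption is that for every $c$ there is a $k$ such that no randomized algorithm finds $S$ with probability $2/3$ in time $O(\ell^c)$. The best known algorithms have exponent linear in $k$ [19].

**Theorem 6 (Dichotomy)** *Fix $q$, $\kappa$ and an effect class $\mathcal K$. Consider domains with transitions in $\mathcal K$ and with silent or $\kappa$-informative sensors.*

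1. *If $\mathcal K$ has nonnegative spectrum, a filter can be learned in polynomial time.*
2. *Otherwise, under the sparse parity assumption, it cannot. This holds even with one component, independent random actions, and one exact reading per episode.*

Part 1 is a case of Theorem 5. We prove Theorem 5 in Sections 3 and 4, and part 2 in Section 5.

## 3 Comparing Belief States

Until Section 4.2 we consider one component. Its *symbol* at step $j$ is $e_j=(x_j,y_j)$, where $y_j$ now denotes only its own reading.

We add two items to the location: the step number, and the time of the last move whose sensor read this component. Both are visible, and both are functions of the moves. Definition 1 therefore still holds, and $|U|$ grows by a factor of at most $(H+1)^2$. Let $N$ be the resulting number of symbols.

For a function $\Delta$ on sequences and a set $J$ of positions, the *marginal* $\Delta_J$ is obtained by summing over the positions outside $J$.

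### 3.1 A Local-to-Global Inequality

Consider a layered directed multigraph with one source and edge layers $E_1,\dots,E_t$. Each edge $e\in E_j$ with $j<t$ carries a complex $q\times q$ matrix $M_e$. Each edge $e\in E_t$ carries an arbitrary column vector $M_e$. For a row vector $\delta$ and a path from the source, put
$$\Delta(e_1,\dots,e_t)=\delta M_{e_1}\cdots M_{e_t}.$$

**Lemma 7** *If all the square matrices are upper triangular with real nonnegative diagonals, then*
$$\|\Delta\|\le\sum_{\substack{J\subseteq\{1,\dots,t-1\}\\ |J|\le q-1}}2^{|J|}\,\|\Delta_{J\cup\{t\}}\|\ \le\ (2t)^{q-1}\max_{J\ni t,\ |J|\le q}\|\Delta_J\|.$$

The bound does not depend on the size of the graph or on the entries of the matrices. In particular, a badly conditioned change of basis costs nothing.

*Proof.* We prove the following by induction on $p$, for all graphs at once: if only the last $p$ coordinates of $\delta$ can be nonzero, then the first inequality holds with $|J|\le p-1$. For $p=0$ both sides vanish.

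Let $p\ge1$ and $i=q-p+1$, and delete all unreachable nodes. For a node $u$ before the last layer, let $v_u$ be the sum of $\delta M_{e_1}\cdots M_{e_j}$ over all paths to $u$. Thus $v_u=\delta$ at the source, and
$$v_{u'}=\sum_{e:u\to u'}v_uM_e .$$
In each summand the coordinates before $i$ vanish, and coordinate $i$ is a nonnegative multiple of $\delta_i$. These multiples cannot cancel. So there are numbers $c_e\ge0$, summing to 1 over the edges into each $u'$, such that
$$w_e=v_uM_e-c_ev_{u'}$$
also vanishes in coordinate $i$. If coordinate $i$ is zero in every summand, any such numbers will do.

Substitute $v_uM_e=c_ev_{u'}+w_e$ repeatedly along a path with nodes $u_0,\dots,u_t$. This gives
$$\Delta(e_1,\dots,e_t)=c_{e_1}\cdots c_{e_{t-1}}\,v_{u_{t-1}}M_{e_t}+\sum_{j<t}c_{e_1}\cdots c_{e_{j-1}}\,w_{e_j}M_{e_{j+1}}\cdots M_{e_t}.$$
The products of the $c_e$, summed over all paths to any fixed node, equal 1. Taking absolute values and summing over paths, we get
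$$\|\Delta\|\le\|\Delta_{\{t\}}\|+\sum_{j<t}\ \sum_{e\in E_j}\|\Delta^e\|. \tag{1}$$
Here $\Delta^e$ is the function defined like $\Delta$ on the paths that leave the head of $e$, with initial vector $w_e$.

Let $e\in E_j$ have head $u'$, and let $L\subseteq\{j+1,\dots,t\}$. By the definition of $w_e$,
$$\Delta^e_L(\cdot)=\Delta_{\{j\}\cup L}(e,\cdot)-c_e\sum_{e'\text{ into }u'}\Delta_{\{j\}\cup L}(e',\cdot).$$
Since the $c_e$ into each node sum to 1,
$$\sum_{e\in E_j}\|\Delta^e_L\|\le2\,\|\Delta_{\{j\}\cup L}\|. \tag{2}$$

Apply the induction hypothesis to each $\Delta^e$ in (1), and then use (2). Each nonempty set $J$ of size at most $p-1$ arises once, from $j=\min J$, with coefficient $2^{|J|}$. This completes the induction. The second inequality follows from $\sum_{r\le q-1}\binom{t-1}{r}2^r\le(2t-1)^{q-1}$. ∎

### 3.2 Triangular Form of Effects

The next lemma uses standard methods of simultaneous triangularization [17].

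**Lemma 8** *The members of an effect class with nonnegative spectrum are upper triangular in a common complex basis.*

*Proof.* Take a maximal chain of common invariant subspaces of $\mathbb C^q$, and consider one diagonal block, of dimension $d$. We must show that $d=1$.

Let $\mathcal C$ be the closure of the set of nonnegative multiples of the matrices that occur in this block. It is closed under sums and products, and all its eigenvalues lie in $[0,\infty)$. Suppose that $d\ge2$. The block is irreducible, so by Burnside's theorem [17] the set $\mathcal C$ spans all complex $d\times d$ matrices.

Choose a basis $X_1,\dots,X_{d^2}$ from $\mathcal C$. The discriminant of the characteristic polynomial of $\sum\alpha_iX_i$ is a nonzero polynomial in $\alpha$, so it is nonzero at some positive $\alpha$. Hence some $X\in\mathcal C$ has distinct eigenvalues. If $r>0$ is the largest, the powers of $X/r$ converge to a rank-one matrix $ab^\top\in\mathcal C$.

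As $S$ and $R$ range over $\mathcal C$, the columns $Sa$ and the rows $b^\top R$ each span dimension $d$. So we can choose $S_1,S_2,R_1,R_2\in\mathcal C$ for which the $2\times2$ matrix $G=(b^\top R_iS_ja)_{ij}$ is nonsingular. Both
$$S_1ab^\top R_1+S_2ab^\top R_2\qquad\text{and}\qquad S_1ab^\top R_2+S_2ab^\top R_1$$
belong to $\mathcal C$. The nonzero eigenvalues of the first are those of $G$. The nonzero eigenvalues of the second are those of $G$ with its rows exchanged. Thus $\det G$ and $-\det G$ are both positive, a contradiction. ∎

### 3.3 Distinguishing Properties

Fix a location, which includes a step number $s$. For a belief state $b$, that is, a distribution on the hidden value, let $F_b$ be the law of the future symbols $e_{s+1},\dots,e_H$ from that location.

**Theorem 9** *Let $K=\kappa(4H)^q$. Under either condition of Theorem 5, any two belief states at the same location satisfy*
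$$\|F_b-F_{b'}\|\le K\max_{|J|\le q}\|(F_b-F_{b'})_J\|.$$

*Proof.* Write $\delta=b-b'$ and $\Delta=F_b-F_{b'}$, and let $D$ be the maximum on the right. Renumber the future steps from 1. Note that $\delta\mathbf 1=0$.

*Condition (a).* Call $x_1,\dots,x_t$ a *gap* if its last move reads and its other moves are silent. Futures without a reading have the same probability under $b$ and $b'$. Given a gap and the hidden value at its end, the rest of the future does not depend on the initial belief. Writing $\rho(x_{\le t})=\prod_{j\le t}\rho(x_j)$, we obtain
$$\|\Delta\|\le\sum_t\sum_{\text{gaps }x_{\le t}}\rho(x_{\le t})\,\|\delta T_{x_1}\cdots T_{x_t}\|\le\kappa\sum_t\|\Delta^t\|,$$
where $\Delta^t$ is defined on gaps of length $t$ by
$$\Delta^t(x_{\le t},y)=\rho(x_{\le t})\,\big(\delta T_{x_1}\cdots T_{x_t}O_{x_t}\big)(y).$$

In the basis of Lemma 8, the matrices $\rho(x)T_x$ are upper triangular with nonnegative diagonals. So Lemma 7 applies to $\Delta^t$, with the silent moves as the first $t-1$ edge layers and the reading symbols as the last.

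Locations record the time of the last reading, so $e_t$ alone determines whether $x_{\le t}$ is a gap. For $J\subseteq\{1,\dots,t\}$ containing $t$, the marginal $\Delta^t_J$ is therefore a restriction of $\Delta_J$. Hence $\|\Delta\|\le\kappa H(2H)^{q-1}D\le KD$.

*Condition (b).* Think of move $x$ as causing a *restart* with probability $1-\lambda_x$. A restart draws the hidden value from $\pi_x$, and otherwise the move applies $A_x$. The moves and the restart times are independent of the initial hidden value.

Let $\Gamma^t(e_1,\dots,e_t)$ be the difference, between $b$ and $b'$, of the probability of seeing these symbols with no restart through step $t$. Then $\Gamma^0=0$, and
$$\Gamma^t(e_1,\dots,e_t)=\delta\prod_{j\le t}\Big(\rho(x_j)\lambda_{x_j}A_{x_j}\,\mathrm{diag}\big(O_{x_j}(\cdot,y_j)\big)\Big)\mathbf 1 .$$
From the first restart on, nothing depends on the initial belief. Splitting by the time of that restart gives $\|\Delta\|\le\sum_t\|\Gamma^t\|$. Lemma 7 applies to each $\Gamma^t$, so it remains to bound their marginals.

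Let $J=\{j_1<\dots<j_r\}$ with $r\le q$. Put $\gamma_0=0$ and $\gamma_i=\|\Gamma^{j_i}_{\{j_1,\dots,j_i\}}\|$. Split $\Delta_J$ according to the number $i$ of elements of $J$ that come strictly before the first restart.

The term with $i=r$ is $\Gamma^{j_r}_J$. For $i<r$, the first restart falls in $(j_i,j_{i+1}]$, where $j_0=0$. The probability of this, jointly with the symbols at $j_{i+1},\dots,j_r$, depends on the location at $j_i$ but not on the hidden value there. That term is thus $\Gamma^{j_i}_{\{j_1,\dots,j_i\}}$ followed by a sub-probability kernel, and its norm is at most $\gamma_i$.

It follows that $\gamma_r\le D+\sum_{i<r}\gamma_i$. The same holds for each initial segment of $J$, so $\gamma_r\le2^{r-1}D$. Hence $\|\Delta\|\le H(2H)^{q-1}2^{q-1}D\le KD$. ∎

## 4 Learning and Filtering by Merging

### 4.1 One Component

The learner builds a layered deterministic automaton. Its state $\sigma_j$, the *summary*, is a function of $e_1,\dots,e_j$ and determines the current location. A *cell* at step $j$ is a pair $c=(\sigma_{j-1},e_j)$, and the summaries at step $j$ are groups of cells. Figure 1 gives the procedure.

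For a target accuracy $\eta\in(0,1)$ and failure probability $\zeta$, set
$$\theta=\frac{\eta}{16KH},\qquad B=|U|\big(1+(1+1/\theta)^q\big),\qquad \beta=\frac{\eta}{12HBN},\qquad \xi=\frac{\beta\theta}{4N^q},$$
and let $R=\lceil\xi^{-2}\ln(2HBN(HN+1)^q/\zeta)\rceil$.

```
PROCEDURE Merge-SLAF
Start with one summary at step 0. For j from 1 to H do:
1. Draw R fresh episodes and compute their cells at step j.
2. Let p̂_j(e | σ) be the empirical frequency of e after σ
   (any legal distribution if σ was not seen).
3. Call a cell heavy if its empirical frequency is at least β.
   For each heavy cell, tabulate the empirical law of the
   symbols on every set of at most q later steps.
   Let d̂(c,c') be the largest l1 distance between
   corresponding tables of c and c'.
4. For each location, scan the heavy cells that end there.
   Add c to the first group whose founder c' has d̂(c,c') ≤ 3θ.
   If there is none, c founds a new group.
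   All other cells that end there form one more group.
5. The groups are the summaries at step j.
   Abort if there are more than B.
Return the automaton and the tables p̂_j.
```

**Figure 1.** SLAF by merging histories with similar local futures.

The output defines a law $\hat P$ on symbol sequences: draw $e_j$ from $\hat p_j(\cdot\mid\sigma_{j-1})$ and update the summary.

**Theorem 10** *Under either condition of Theorem 5, with probability at least $1-\zeta$, Merge-SLAF does not abort and $\|P-\hat P\|\le\eta$.*

*Proof.* At step $j$ the earlier layers are fixed, and the new episodes are independent of them. We use the frequencies of at most $BN(HN+1)^q$ events, each consisting of a cell and a pattern on at most $q$ later steps. By Hoeffding's inequality, with probability at least $1-\zeta$ all these frequencies, at all steps, are within $\xi$ of their probabilities. Assume this from now on.

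For a cell or summary $c$ of positive probability, let $b_c$ be the true conditional law of the hidden value given $c$. By the Markov property, the future given $c$ has law $F_c:=F_{b_c}$. Let
$$d(c,c')=\max_{|J|\le q}\|(F_c-F_{c'})_J\|.$$
Each table of a heavy cell has error at most $(N^q+1)\xi/\beta\le\theta/2$. So $|\hat d-d|\le\theta$ on heavy cells.

*The number of groups.* Two founders at the same location satisfy $\|b_c-b_{c'}\|\ge d(c,c')>2\theta$. The $\ell_1$ balls of radius $\theta$ around their belief states are disjoint and lie in a ball of radius $1+\theta$ in $\mathbb R^q$. There are thus at most $(1+1/\theta)^q$ founders per location, and the procedure does not abort.

*The cost of one layer.* Two heavy cells in the same group have $d\le8\theta$. By Theorem 9, their futures are within $8K\theta$. The future of a group is a mixture of the futures of its cells. Every cell that is not heavy has probability at most $2\beta$. Writing $\sigma(c)$ for the group of $c$, we get
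$$\sum_cP(c)\,\|F_c-F_{\sigma(c)}\|\le8K\theta+4\beta BN. \tag{3}$$

*Adding the costs.* Let $p_j(e\mid\sigma)=P(e_j=e\mid\sigma_{j-1}=\sigma)$. Define $P^{(j)}$ by generating $j$ symbols from the automaton with the tables $p_1,\dots,p_j$, and then drawing the rest from $F_{\sigma_j}$. Thus $P^{(0)}=P$.

By induction on $j$, the cells and summaries generated with these tables have their true marginal probabilities. The laws $P^{(j-1)}$ and $P^{(j)}$ generate the first $j$ symbols in the same way. After reaching cell $c$, the former continues with $F_c$ and the latter with $F_{\sigma(c)}$. Their distance is therefore bounded by (3).

Finally, replace $p_j$ by $\hat p_j$ in $P^{(H)}$, starting from the last step. Each replacement costs at most
$$\sum_\sigma P(\sigma)\,\|p_j(\cdot\mid\sigma)-\hat p_j(\cdot\mid\sigma)\|\le2BN\xi\le2BN\beta.$$
The total is at most $H(8K\theta+6\beta BN)=\eta$. ∎

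### 4.2 Many Components

*Proof of Theorem 5.* Run Merge-SLAF on each component, with $\eta=\epsilon/(2nH)$ and failure probability $\zeta/n$. Predict that component's reading by conditioning $\hat p_j(\cdot\mid\sigma_{j-1})$ on the move $x_j$, or arbitrarily if the move has estimated probability zero. Predict the vector of readings by the product of these distributions.

For any two laws of a pair $(V,W)$,
$$\mathbb E_P\|P(W\mid V)-\hat P(W\mid V)\|\le2\|P-\hat P\|.$$
So each component contributes expected error at most $2\eta$ at each step.

The controller ignores the readings, and the components are independent given the moves. The true prediction is therefore also a product over components, and each factor depends only on the moves and that component's readings. The distance between two products is at most the sum of the distances between their factors. The total error is at most $2nH\eta=\epsilon$.

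The running time is polynomial in $n$, $B$, $R$ and $(HN)^q$. Since $K=\kappa(4H)^q$, this gives the stated bound. ∎

The learned filter keeps one summary per component and updates it by one table lookup per step.

### 4.3 STRIPS Actions and Conditional Effects

Taking $q=2$ and $A_x=I$ in condition (b) gives the stochastic counterpart of the setting of [1].

**Corollary 11** *In the domains of Definition 1, suppose that the components are Boolean fluents with stochastic STRIPS effects and arbitrary sensors. Then a filter of error $\epsilon$ can be learned in time polynomial in $n,|U|,|\mathcal A|,|Y|,H$ and $1/\epsilon$.*

Condition (a) covers correlated outcomes and some conditional effects.

**Example 12** *Let a component consist of $d$ Boolean fluents, and let each action choose at random among deterministic STRIPS effects on all of them. Such an effect sends a monomial in the fluents to itself, to a smaller monomial, or to zero. So the generated class is triangular with nonnegative diagonals. These eigenvalues are familiar from random walks on hyperplane arrangements [4].*

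*Now take two fluents $f,g$, and also allow the conditional effect $f:=g$. The class is still triangular, in the ordered basis $1,g,f,fg$, and its diagonals are nonnegative. So it is tractable.*

*If we allow $g:=f$ as well, the class becomes hard. The equal mixture of "$f:=g$, then $g:=0$" and "$g:=f$, then $f:=0$" sends the function $f-g$ to $-(f-g)/2$.*

## 5 Intractable Cases

The reductions below follow the use of noisy parity in [11, 16]. Each turns parity samples into episodes in which the law of the last reading is one of two known distributions, selected by $\chi_S(x)$. Their distance $\Lambda>0$ does not depend on $\ell$.

Suppose that a filter has error at most $\Lambda/20$. By Markov's inequality, its prediction is closer to the correct distribution for at least $9/10$ of all $x$, so it predicts $\chi_S$ on those inputs. To decide whether $j\in S$, compare the predicted parities at a random $x$ and at $x$ with coordinate $j$ flipped. This errs with probability at most $1/5$, and $O(\log\ell)$ repetitions for each $j$ recover $S$.

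A polynomial-time learner would thus find $S$ in time $O(\ell^c)$, with $c$ independent of $k$. The real constants in the reductions do not depend on $\ell$, and $O(\log\ell)$ bits of precision suffice.

### 5.1 An Eigenvalue Outside the Nonnegative Reals

*Proof of Theorem 6, part 2.* Let $T\in\mathcal K$ have an eigenvalue $\mu\notin[0,\infty)$. We first find a nonconstant polynomial $p_0$ with $p_0(\mu)=0$ and $p_0(1)=1$, all of whose coefficients up to its degree are positive.

If $\mu<0$, take $p_0(w)=(w-\mu)/(1-\mu)$. If $\mu$ is not real, then for large $r$ the powers $1,\mu,\dots,\mu^r$ lie in no closed half-plane bounded by a line through the origin. Zero is then a convex combination of these powers with positive weights, and the weights define $p_0$.

Put $p=p_0^q$ and $V=p(T)\in\mathcal K$. Let $C$ be the spectral projection onto the generalized kernel of the singular matrix $p_0(T)$. Then
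$$C^2=C\ne0,\qquad VC=CV=0.$$
Also $C=c(T)$ for a real polynomial $c$ of degree less than $q$. We have $c(1)=0$, because $C\mathbf 1=CV\mathbf 1=0$.

All coefficients of $p$ up to degree $q$ are positive. So for some $\gamma>0$, both polynomials $p\pm\gamma c$ have nonnegative coefficients that sum to 1. Therefore $V\pm\gamma C\in\mathcal K$. For any reals $s_1,\dots,s_k$,
$$\prod_{i=1}^k(V+s_iC)=V^k+s_1\cdots s_k\,C. \tag{4}$$

Take $H=\ell$. At step $j$ the controller chooses action $(j,x_j)$, with $x_j$ uniform in $\{\pm1\}$. Its effect is $V+(\gamma/2)x_jC$ if $j\in S$, and $I$ otherwise. Start from a point mass $b$ with $bC\ne0$, and read the hidden value exactly, at the last step only. By (4), the reading has law
$$b\big(V^k+(\gamma/2)^k\chi_S(x)\,C\big).$$

Given a parity sample $(x,z)$, draw the reading from $b(V^k+2(\gamma/2)^kz\,C)$. This is a distribution, because it lies between the distributions $b(V^k\pm\gamma^kC)$. Since $\mathbb E[z\mid x]=\chi_S(x)/2$, the resulting episode has exactly the required law. Here $\Lambda=2(\gamma/2)^k\|bC\|$. ∎

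For statistical query algorithms the dichotomy is unconditional. Merge-SLAF only estimates probabilities of events, so it is such an algorithm. A statistical query about the episodes above is a statistical query about $(x,z)$, and finding $S$ requires $\ell^{\Omega(k)}$ such queries or tolerance $\ell^{-\Omega(k)}$ [3].

### 5.2 Other Controllers and Sensors

**Theorem 13** *Under the sparse parity assumption, no polynomial-time algorithm learns a filter in either of the following settings.*

1. *There is one Boolean fluent with stochastic STRIPS effects and silent or exact sensors, and action sequences come from an arbitrary efficiently samplable distribution.*
2. *The domain is as in Definition 1, with one component of two Boolean fluents, stochastic STRIPS effects, and arbitrary sensors on the pair.*

*Proof.* For part 1, encode the fluent as $\pm1$ and start it with mean zero. For $j\in S$, action $(j,-1)$ redraws it uniformly with probability $1/2$. All other actions $(j,\pm1)$ do nothing. The block $X=(1,x_1),\dots,(\ell,x_\ell)$ then multiplies the mean by $2^{-w}$, where $w$ counts the $j\in S$ with $x_j=-1$.

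Choose a polynomial $\sum_{i=0}^k\alpha_it^i$ that takes the value $(-1)^w$ at $t=2^{-w}$, for $w=0,\dots,k$. Choose $0<\gamma\le1/2$ so that every $v_i=\gamma2^{i+1}\alpha_i$ lies in $[-1,1]$. Let action $Z_i$ redraw the fluent, with probability $1/2$, from the distribution with mean $v_i$. After the sequence $Z_k,X,Z_{k-1},X,\dots,X,Z_0$, the mean is
$$\sum_{i=0}^k2^{-i-1}v_i\,2^{-wi}=\gamma\chi_S(x).$$
Read the fluent only then. A parity sample simulates this reading by a sign with mean $2\gamma z$.

For part 2, use bits in $\{0,1\}$ and start with both fluents equal to $r_0=0$. At steps $j\le\ell$ outside $S$, nothing changes and the sensor emits a fair coin. At the $i$-th step in $S$, fluent $i\bmod2$ receives a fresh fair bit $r_i$, and the sensor emits the exclusive or of the two fluents, which is $r_i\oplus r_{i-1}$.

The first $\ell$ readings are uniform, and their parity on $S$ is $r_k$. At step $\ell+1$, fluent $(k+1)\bmod2$ is set to 1 with probability $1/4$ and to 0 otherwise, and the exclusive or is read again. The readings of the episode form exactly a noisy parity sample. ∎

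## 6 Conclusions

We showed that, under visible finite-state exploration, the spectrum of an effect class decides whether an agent can learn to filter in polynomial time. The statement is for independent components of fixed size with informative readings, and its negative half assumes that sparse noisy parity is hard. For stochastic STRIPS effects on single fluents, and for left-to-right dynamics with restarts, the positive result holds with arbitrary sensors.

The algorithm returns a filter and does not recover the action probabilities. Its accuracy is measured under the controller that produced the data, and its exponent is $O(q^2)$. We do not know the best exponent, or the full classification for arbitrary sensors. Unknown preconditions on hidden fluents, and controllers that react to the readings of many components, also remain open.
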